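\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\bm{1}}
\newcommand{\I}{\bm{I}}
\newcommand{\e}{\bm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spr}{\operatorname{spr}}
\allowdisplaybreaks

\begin{document}

\title{A Residual-Life Criterion for the Stability of Interacting Preemptive Workload Stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preemptive workload stacks that launch work into one another. These are open single-class networks of last-come, first-served preemptive-resume servers, with independent processing requirements, Markovian routing, and renewal or Markov-modulated Poisson input. We prove that loads below one imply stability whenever the mean residual life of each requirement is always at least half of its mean. No further condition on the routing or on the size of the network is needed. More generally, each stack whose mean residual life is bounded away from zero has an explicit gain, and loads below one suffice if the routing matrix weighted by these gains has spectral radius below one. The constant one half is optimal when lattice laws are admitted: for every smaller constant we give an unstable four-stack network with geometric requirements. That example relies on the order in which simultaneous completions are executed. For Brownian layers we bound the gain in terms of the drift, the volatility, and the launch-height law.
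\end{abstract}

\section{Introduction}
\label{sec:intro}

In a preemptive workload stack, only the most recent item is processed. Older items wait beneath it, each holding whatever work remained when it was interrupted. \citet{VanHoudt2026} and \citet{BMP2026} obtained matrix product-form stationary laws for a single stack of finitely many colored layers, with fluid and Brownian dynamics respectively. The latter paper closes by asking about interacting stacks, which share resources or trigger launches in one another. We take up the second form of interaction, for which the first question is whether a stationary regime exists at all.

When the completion of a layer may launch a layer on another stack, the system is a generalized Jackson network under last-come, first-served preemptive-resume (LCFS-PR) service. Under first-come, first-served service, such a network is stable as soon as every load is below one \citep{MeynDown1994,Dai1995}. The same holds under LCFS-PR if the input is Poisson \citep{BCMP1975,Kelly1979}, or if all requirements are exponential, since the order of service then has no effect on queue lengths. \citet{Bramson2021} showed that multiclass LCFS-PR networks with renewal input can be unstable at loads below one. In his Remark~3 he pointed out that conditions for the stability or instability of single-class networks appeared to be unknown.

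The difficulty lies in the suspended work. Fluid arguments usually rest on the fact that a busy server releases jobs at its service rate. A stack may instead hold a macroscopic number of partly processed layers. It can therefore work for a long time while releasing very little, and later release a large burst. The burst overloads the next stack, which may do the same.

Our main result identifies a property of the requirement laws that prevents this effect from growing around a cycle. Let $S_i$ be the processing requirement of a layer at stack $i$. If
\begin{equation}
\label{eq:half}
\E[S_i-a\mid S_i>a]\ \ge\ \tfrac12\,\E[S_i]
\qquad\text{whenever }a\ge0\text{ and }\Prob(S_i>a)>0,
\end{equation}
at every stack, then loads below one imply stability. This holds for every open routing matrix and every renewal or Markov-modulated Poisson input, under first moments only. If $\frac12$ is replaced by a constant $\kappa_i>0$ at stack $i$, the conclusion persists provided that the routing matrix, weighted by the gains $\max\{1,\kappa_i^{-1}-1\}$, has spectral radius below one. A family of slotted networks shows that neither the constant $\frac12$ nor the spectral bound can be improved. We do not settle whether they remain optimal among laws with densities.

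The constant has a short explanation. Suppose that a busy stack with service rate $\mu$ receives layers at rate $a$ and releases them at rate $d$. Because layers are added and removed at the same end, the number of layers and the workload move in the same direction on the fluid scale. We show that this forces
\[
d-\mu=(1-c)(a-\mu),\qquad 0\le c\le\kappa^{-1}.
\]
The factor $c$ depends on the fine structure of past arrivals, and we never determine it. For $\kappa\ge\frac12$, the stack may reverse a fluctuation of its input but cannot amplify it. We turn this fact into a quadratic inequality for the rates, which yields a Lyapunov function that is linear in the queue lengths and workloads.

Several ingredients are borrowed. Fluid limits are used as in \citet{RybkoStolyar1992} and \citet{Dai1995}. Reading a stack from the minima of its workload path is classical for a single queue \citep{Fakinos1981,LeGallLeJan1998,Limic2000}. Convex functions of flow rates were used by \citet{Bramson1996} for first-come, first-served networks. Storage functions and small-gain conditions come from control theory \citep{Willems1972,Zames1966}. Our instability proof works by forcing idleness, in the spirit of the virtual stations of \citet{DaiVandeVate2000}.

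Section~\ref{sec:background} defines the gain and recalls the fluid criterion. Section~\ref{sec:model} constructs the network. Section~\ref{sec:analysis} develops the stability criterion and its sharpness. Section~\ref{sec:examples} evaluates the gain for Brownian layers and other examples, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

Vectors are columns, $\e$ is the all-ones vector, and $\spr$ denotes spectral radius. The letter $C$ stands for finite constants that depend only on the network.

\subsection{Mean Residual Life and Gain}

For a positive random variable $S$ with finite mean, put
\begin{equation}
\label{eq:kappa}
\kappa(S)=\inf_{a\ge0:\ \Prob(S>a)>0}\frac{\E[S-a\mid S>a]}{\E[S]}.
\end{equation}
Taking $a=0$ shows that $\kappa(S)\le1$. Equality means that $S$ is new worse than used in expectation. Letting $a'\uparrow a$ in \eqref{eq:kappa} also gives
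\begin{equation}
\label{eq:weak}
\E[S-a\mid S\ge a]\ge\kappa(S)\,\E[S]\qquad\text{whenever }\Prob(S\ge a)>0.
\end{equation}
When $\kappa(S)>0$, we call $\max\{1,\kappa(S)^{-1}-1\}$ the \emph{gain} of $S$. It equals one exactly when $\kappa(S)\ge\frac12$.

\subsection{Stability through Fluid Scaling}
\label{sec:foster}

Let $X$ be the strong Markov process describing a queueing network, with a size function $|\cdot|$ such that
\begin{equation}
\label{eq:linear}
\E_x|X(t)|\le C(1+|x|+t).
\end{equation}
We call the network \emph{stable} if, for some $\delta>0$,
\begin{equation}
\label{eq:stable}
\lim_{|x|\to\infty}\frac{1}{|x|}\,\E_x\big|X(\delta|x|)\big|=0.
\end{equation}
We use the multiplicative Foster criterion; see \citet[Theorem~3.1 and its proof]{Dai1995} and \citet[Chapter~4]{Bramson2008}. It does not involve the service discipline. It states that, under \eqref{eq:linear} and \eqref{eq:stable} and for all large $R$, the time $\inf\{t\ge\delta:|X(t)|\le R\}$ has finite mean from every state, and bounded mean on $\{|x|\le R\}$. If that closed set is petite, then $X$ is positive Harris recurrent. A set is petite, in particular, if there are $T>0$ and a nonzero measure $\nu$ with $\Prob_x(X(T)\in\cdot)\ge\nu$ for all $x$ in the set.

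\section{Networks of Stacks with Routed Launches}
\label{sec:model}

There are $N$ stacks. A layer launched at stack $i$ is placed on top and receives an independent requirement distributed as $S_i>0$, with mean $m_i=1/\mu_i<\infty$. The top layer is processed at unit rate, and the layers below it are frozen. A layer is \emph{due} when it is on top and its residual requirement is zero. It is then completed and removed. A completion at stack $i$ launches a layer at stack $j$ with probability $P_{ij}$, and launches nothing with probability $1-\sum_jP_{ij}$. An external or initial layer, together with the layers launched successively from it, is called a \emph{job}.

Since the laws may have atoms, we need a rule for simultaneous events. Completions are executed one at a time, always at the lowest-numbered stack that has a due layer, and each is followed at once by the launch it triggers. External launches are executed last, in order of stack number. A layer can thus be covered at the instant its residual reaches zero, in which case it is completed when it returns to the top. The numbering of the stacks is arbitrary.

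\begin{assumption}[Input and routing]
\label{as:input}
The external launches form either independent renewal processes at some of the stacks, with positive interarrival times of finite mean, or Poisson processes whose rates are modulated by a common finite irreducible Markov chain. The input, the requirements, and the routing decisions are mutually independent, and $\spr(\bm P)<1$.
\end{assumption}

Let $\alpha_i\ge0$ be the long-run external rate at stack $i$, and let $\bm\lambda$ solve $\bm\lambda=\bm\alpha+\bm P^\top\bm\lambda$.

\begin{assumption}[Loads below one]
\label{as:load}
For every $i$, $\theta_i:=\mu_i-\lambda_i>0$.
\end{assumption}

\begin{assumption}[Finite gains]
\label{as:gain}
For every $i$, $\kappa_i:=\kappa(S_i)>0$. We write $b_i=\max\{1,\kappa_i^{-1}-1\}$.
\end{assumption}

The state $X(t)$ lists the residual requirements in each stack, from base to top, after all events at time $t$ have been executed. It also records the residual interarrival times or the input phase. This is a piecewise deterministic strong Markov process. Write $Q_i(t)$ for the number of layers in stack $i$ and $W_i(t)$ for the sum of their residuals. Write $A_i(t)$ and $D_i(t)$ for the numbers of launches and completions there during $(0,t]$. The size $|x|$ of a state is $\sum_i(Q_i+W_i)$ plus the sum of the residual interarrival times, if any.

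\begin{remark}
\label{rem:brownian}
Suppose that each layer is launched at an independent positive height, moves as a Brownian motion with negative drift while on top, and is removed at zero. Running each layer on its own active-time clock gives the model above, with $S_i$ a first-passage time. In the terminology of \citet{BMP2026}, each stack then has a hold-and-jump boundary, the color of a layer is its depth, and second-kind transitions are triggered by the input and by the other stacks. Here the depth is unbounded. A layer may carry a phase process of its own, started independently at its launch. A phase shared by different layers and affecting their drifts is not covered.
\end{remark}

\section{Dissipation Inequality and Stability Criterion}
\label{sec:analysis}

We first show that a long run of suspended layers holds a proportionate amount of work. This constrains the fluid limits of each stack separately. The constraints are then combined through the routing matrix.

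\subsection{Blocks of suspended layers}

Fix initial states $x_n$ with $r_n=|x_n|\to\infty$. Call a layer \emph{new} if it was launched after time $0$, and call a set of consecutive layers of one stack a \emph{block}. For a block $B$, let $\#B$ be its number of layers and $W(B)$ the sum of their residuals. Define
\[
\Delta_i(t)=\max_B\big(\kappa_im_i\,\#B-W(B)\big),
\]
where $B$ ranges over the blocks of new layers in stack $i$ at time $t$, including the empty block.

\begin{lemma}
\label{lem:block}
Under Assumption~\ref{as:input}, $\E_{x_n}[\Delta_i(r_ns)]/r_n\to0$ for every $i$ and every $s>0$.
\end{lemma}

Between any two times, a stack loses one block from its top and gains another. Applying Lemma~\ref{lem:block} to these two blocks gives part (c) of the next result. Both proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:fluid}
Under Assumptions~\ref{as:input}--\ref{as:gain}, there are constants $t_0>1$ and $C_0$, depending only on the network, with the following property. The sequence $(x_n)$ has a subsequence along which, almost surely, every further subsequence of the paths $r_n^{-1}(\bm A,\bm D,\bm Q,\bm W)(r_n\,\cdot)$ has a locally uniform limit point on $[t_0,\infty)$. Each limit point $(\bar{\bm A},\bar{\bm D},\bar{\bm Q},\bar{\bm W})$ is Lipschitz. With $\bm a=\bar{\bm A}'$ and $\bm d=\bar{\bm D}'$, it satisfies:
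\begin{enumerate}
\item[(a)] $\sum_i(\bar Q_i+\bar W_i)(t_0)\le C_0$, and $0\le\kappa_i\bar Q_i\le\mu_i\bar W_i$;
\item[(b)] almost everywhere,
\[
\bm a=\bm\alpha+\bm P^\top\bm d,\qquad
\bar Q_i'=a_i-d_i,\qquad
\mu_i\bar W_i'=(a_i-\mu_i)\1_{\{\bar W_i>0\}};
\]
\item[(c)] for almost every $t$, $\bar Q_i'(t)=c_i(t)\,\mu_i\bar W_i'(t)$ for some $c_i(t)\in[0,\kappa_i^{-1}]$.
\end{enumerate}
\end{proposition}

\subsection{Storage functions}

These relations do not determine the limit, since $c_i$ is unknown. The following inequality holds whatever its values are.

\begin{lemma}
\label{lem:storage}
Consider a limit point in Proposition~\ref{prop:fluid}. For $\beta_i\ge b_i$, put
\[
V_i=2\theta_i\big[\bar Q_i+(\beta_i^2-1)\mu_i\bar W_i\big].
\]
Then, almost everywhere,
\begin{equation}
\label{eq:dissipation}
V_i'\le\beta_i^2(a_i-\lambda_i)^2-(d_i-\lambda_i)^2-(\beta_i^2-1)\theta_i^2\,\1_{\{\bar W_i>0\}}.
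\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. Where $\bar W=0$, parts (b) and (c) give $\bar W'=\bar Q'=0$ and $a=d$. Then \eqref{eq:dissipation} reduces to $0\le(\beta^2-1)(a-\lambda)^2$.

Where $\bar W>0$, put $x=a-\mu$. Then $\mu\bar W'=x$ and $\bar Q'=cx$, so that
\[
a-\lambda=\theta+x,\qquad d-\lambda=\theta+(1-c)x,\qquad V'=2\theta(\beta^2-1+c)x.
\]
Expanding the squares gives
\[
\beta^2(a-\lambda)^2-(d-\lambda)^2=(\beta^2-1)\theta^2+V'+\big[\beta^2-(1-c)^2\big]x^2.
\]
The last term is nonnegative because $|1-c|\le b\le\beta$.
\end{proof}

To add these inequalities we need weights for which the weighted routing map does not expand. They are supplied by the classical Schur test.

\begin{lemma}
\label{lem:schur}
Let $\bm M$ be a nonnegative square matrix with $\spr(\bm M)<1$. Put $\bm u=(\I-\bm M)^{-1}\e$, $\bm v=(\I-\bm M^\top)^{-1}\e$, and $w_i=v_i/u_i$. Then $\sum_iw_i(\bm M\bm f)_i^2\le\sum_iw_if_i^2$ for every real vector $\bm f$.
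\end{lemma}

\begin{proof}
Both vectors are positive, with $\bm M\bm u\le\bm u$ and $\bm M^\top\bm v\le\bm v$. By the Cauchy--Schwarz inequality, $(\bm M\bm f)_i^2\le u_i\sum_jM_{ij}f_j^2/u_j$. Multiply by $w_i$ and sum over $i$.
\end{proof}

\subsection{The stability criterion}

\begin{theorem}[Gain criterion]
\label{thm:main}
Suppose that Assumptions~\ref{as:input}--\ref{as:gain} hold and that
\begin{equation}
\label{eq:criterion}
\spr\big(\bm P\diag(b_1,\dots,b_N)\big)<1.
\end{equation}
Then the network is stable. It is positive Harris recurrent if the input is Markov-modulated Poisson, or if every interarrival law has unbounded support and is spread out.
\end{theorem}

Here a law is spread out if some convolution power of it has a nonzero absolutely continuous component.

\begin{proof}
By continuity of the spectral radius, choose $\beta_i>b_i$ such that $\bm M=\diag(\beta_1,\dots,\beta_N)\bm P^\top$ has $\spr(\bm M)<1$. Take the weights of Lemma~\ref{lem:schur}. For a limit point in Proposition~\ref{prop:fluid}, define $L=\sum_iw_iV_i$ and $\bm f=\bm d-\bm\lambda$.

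Part (b) and the traffic equations give $\bm a-\bm\lambda=\bm P^\top\bm f$, so $\beta_i(a_i-\lambda_i)=(\bm M\bm f)_i$. Lemmas~\ref{lem:storage} and~\ref{lem:schur} therefore yield
\[
L'\le-\sum_iw_i(\beta_i^2-1)\theta_i^2\,\1_{\{\bar W_i>0\}}\qquad\text{almost everywhere}.
\]
By part (a), $L>0$ implies that some $\bar W_i$ is positive. Hence $L'\le-\eta$ almost everywhere on $\{L>0\}$, where $\eta=\min_iw_i(\beta_i^2-1)\theta_i^2>0$. Part (a) also bounds $L(t_0)$ by a constant $C_1$. Every limit point thus has $\bar{\bm Q}(\delta)=\bar{\bm W}(\delta)=\bm0$ at the time $\delta=t_0+C_1/\eta$.

The same $\delta$ serves for every sequence of initial states. It follows that $\sum_i(Q_i+W_i)(\delta|x|)/|x|\to0$ in probability as $|x|\to\infty$. Lemma~\ref{lem:routine} in the appendix gives the growth bound \eqref{eq:linear}, the same convergence for the residual interarrival times, and uniform integrability. This proves \eqref{eq:stable}. That lemma also shows that bounded sets are petite under the additional hypotheses, so the last assertion follows from Section~\ref{sec:foster}.
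\end{proof}

\begin{corollary}[Half-mean criterion]
\label{cor:half}
Under Assumptions~\ref{as:input} and~\ref{as:load}, the conclusions of Theorem~\ref{thm:main} hold whenever every requirement law satisfies \eqref{eq:half}.
\end{corollary}

\begin{proof}
All gains equal one, and $\spr(\bm P)<1$.
\end{proof}

\subsection{Sharpness}

Fix $\frac12<\mu<r<1$, $0<q<1$, and $0<\lambda<\mu$. Consider four stacks whose only nonzero routing probabilities are
\[
P_{13}=P_{24}=1,\qquad P_{32}=P_{41}=q.
\]
Requirements are geometric on $\{1,2,\dots\}$, with mean $1/r$ at stacks $1$ and $2$ and mean $1/\mu$ at stacks $3$ and $4$. At each positive integer time, stacks $1$ and $2$ independently receive an external launch with probability $\alpha=(1-q)\lambda$. Every stack has total rate $\lambda$, so Assumptions~\ref{as:input} and~\ref{as:load} hold.

A geometric law with mean $1/p$ has mean residual life $1/p-(a-\lfloor a\rfloor)$ at age $a$, so its constant \eqref{eq:kappa} is $1-p$. In particular, stacks $3$ and $4$ have gain
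\[
b=\frac{\mu}{1-\mu}>1.
\]

\begin{theorem}[Threshold for the four-stack network]
\label{thm:sharp}
For this network, with simultaneous events ordered as in Section~\ref{sec:model}, the following hold.
\begin{enumerate}
\item[(i)] If $qb<1$, then for every $\lambda<\mu$ the limit \eqref{eq:stable} holds over initial states with integer entries.
\item[(ii)] If $qb>1$, there is $\lambda_0<\mu$ such that, for every $\lambda\in(\lambda_0,\mu)$, the network started empty satisfies
\[
\liminf_{t\to\infty}\frac1t\sum_{i=1}^4Q_i(t)>0\qquad\text{almost surely}.
\]
In particular, it is not stable.
\end{enumerate}
\end{theorem}

Stacks $1$ and $2$ pass on at most one layer per slot. Stacks $3$ and $4$ release nothing in a slot in which they receive a layer. In any other slot they release $b$ layers on average, provided they hold enough. A backlog at stack $1$ therefore reduces the flow into stack $2$, which in turn increases the flow from stack $4$ back into stack $1$. When $qb>1$, the imbalance between stacks $1$ and $2$ keeps growing unless stack $3$ or $4$ runs short of work. The proof in Appendix~\ref{app:proofs} shows that the capacity lost in this way does not vanish as $\lambda\uparrow\mu$.

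\begin{corollary}
\label{cor:sharp}
Let $0<\kappa\le1$. All networks of Section~\ref{sec:model} that satisfy Assumptions~\ref{as:input} and~\ref{as:load} and $\min_i\kappa(S_i)\ge\kappa$ are stable if and only if $\kappa\ge\frac12$. Moreover, the right-hand side of \eqref{eq:criterion} cannot be replaced by any larger constant.
\end{corollary}

\begin{proof}
Sufficiency is Corollary~\ref{cor:half}. For $\kappa<\frac12$, apply Theorem~\ref{thm:sharp}(ii) with $\frac12<\mu<r<1-\kappa$ and $1/b<q<1$. In these unstable networks all gains are at most $r/(1-r)$. The spectral radius in \eqref{eq:criterion} is then also at most $r/(1-r)$, which tends to one as $r\downarrow\frac12$.
\end{proof}

\section{Computational Considerations and Examples}
\label{sec:examples}

Checking Theorem~\ref{thm:main} requires the traffic equations, one scalar for each stack, and one Perron root. The input enters only through its rates. Upper bounds on the gains suffice, because the spectral radius of a nonnegative matrix is monotone in its entries. We begin with the Brownian layers of Remark~\ref{rem:brownian}.

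\begin{proposition}
\label{prop:brownian}
Let $S$ be the first-passage time to zero of $Y-vt+\sigma B(t)$. Here $v,\sigma>0$, $B$ is a standard Brownian motion, and $Y>0$ is an independent launch height with finite mean. Then $\kappa(S)\ge\kappa(Y)$. If $Y\le h$ almost surely, then also
\[
\kappa(S)\ge\frac{1}{1+vh/\sigma^2},
\]
so the gain is at most $\max\{1,vh/\sigma^2\}$.
\end{proposition}

\begin{proof}
Let $H(t)$ be the height. The mean passage time from height $x$ is $x/v$, so $\kappa(S)=\inf_t\E[H(t)\mid S>t]/\E[Y]$.

Put $Z=\max_{s\le t}(vs-\sigma B(s))$. Then $\{S>t\}=\{Y>Z\}$ and $H(t)\ge Y-Z$. Conditioning on $B$ gives $\E[H(t);S>t]\ge\kappa(Y)\E[Y]\Prob(S>t)$, which is the first bound.

For the second, rescale time so that the volatility is $1$ and the drift is $-\gamma$, where $\gamma=v/\sigma^2$. Given $Y=y$ and $S>t>0$, the height has a density proportional to
\[
e^{-\gamma x-x^2/(2t)}\sinh(xy/t),\qquad x>0.
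\]
Let $\bar x$ be its mean. The density vanishes at $0$ and at infinity, so its logarithmic derivative has mean zero. Since $\coth$ is convex on $(0,\infty)$, Jensen's inequality gives
\[
\gamma t+\bar x\ge y\coth(\bar xy/t)\ge\max\{y,\ t/\bar x\}.
\]
If $\gamma\bar x<1$, this implies $t\le\bar x^2/(1-\gamma\bar x)$, and then $y\le\bar x+\gamma t\le\bar x/(1-\gamma\bar x)$. Hence $\bar x\ge y/(1+\gamma y)$, which is also true if $\gamma\bar x\ge1$. Thus $\E[H(t)\mid S>t]\ge\E[Y\mid S>t]/(1+\gamma h)$. Finally, $\E[Y\mid S>t]\ge\E[Y]$, because the survival probability increases with $Y$.
\end{proof}

\begin{example}[Bounded launch heights]
Suppose that stack $i$ has Brownian layers with drift $-v_i$, volatility $\sigma_i$, and launch heights at most $h_i$. If $\sigma_i^2\ge v_ih_i$ for all $i$, then Assumptions~\ref{as:input} and~\ref{as:load} imply stability. With less noise, it suffices that \eqref{eq:criterion} hold with $b_i$ replaced by $\max\{1,v_ih_i/\sigma_i^2\}$.
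\end{example}

\begin{example}[Gamma laws]
The mean residual life of a gamma law with shape $k$ and mean $m$ is monotone and tends to $m/k$. Hence $\kappa=\min\{1,1/k\}$, and the gain is $\max\{1,k-1\}$. Corollary~\ref{cor:half} covers all shapes up to two, including the two-stage Erlang law. By Proposition~\ref{prop:brownian}, it also covers Brownian layers with such launch heights, for any negative drift and any volatility.
\end{example}

\begin{example}[Phase-type laws]
Consider a phase-type law with initial probability vector $\bm\pi$ and subintensity matrix $\bm T$, and put $\bm s=-\bm T^{-1}\e$. The mean residual life is always a convex combination of the entries of $\bm s$, so $\kappa\ge\min_js_j/(\bm\pi^\top\bm s)>0$. Assumption~\ref{as:gain} therefore holds for all phase-type requirements, and for Brownian layers with phase-type launch heights.
\end{example}

\begin{example}[Weibull laws]
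A Weibull law with shape at most one has a nonincreasing hazard rate, so $\kappa=1$. For shape above one, the mean residual life tends to zero, as it does for every bounded law. Theorem~\ref{thm:main} gives no information about requirements of these last two kinds.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

A preemptive stack transmits fluctuations of its input with a gain that is controlled by the mean residual life of its layers. The gain is one as long as an interrupted layer retains, on average, half the work of a fresh one. In that range the load condition suffices for every network considered here, and the bound one half is optimal for the model as a whole.

We leave two questions open. The first is the optimal constant for requirement laws with densities. Corollary~\ref{cor:half} shows that it is at most one half, but Theorem~\ref{thm:sharp} uses layers that are covered at the instant they become due. The second concerns diffusion limits. Stability needs only the range of the factor $c_i$, whereas a Brownian approximation should need its value. For one queue with renewal input, that value is governed by a Wiener--Hopf factorization \citep{Limic2000}. In a network, it should depend on the fine structure of the departures from the other stacks.

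\appendix
\section{Proofs of the Fluid Relations and of Sharpness}
\label{app:proofs}

All initial states are driven by common primitive sequences. Let $S_{i,k}$ be the requirement of the $k$th new layer at stack $i$. Let $\Phi_{ji}(k)$ count the launches at $i$ triggered by the first $k$ completions at $j$, and let $E_i(t)$ count the external launches. In the renewal case, $\xi_{i,k}$ is the interarrival time that begins at the $k$th external launch. With $B_i(t)$ the busy time of stack $i$,
\begin{equation}
\label{eq:balance}
\begin{gathered}
A_i=E_i+\sum_j\Phi_{ji}(D_j),\qquad Q_i=Q_i(0)+A_i-D_i,\\
W_i=W_i(0)+\sum_{k\le A_i}S_{i,k}-B_i.
\end{gathered}
\end{equation}

The routes of the jobs are independent transient Markov chains, so their lengths have geometric tails. Also $\E_x[E_i(t)^2]\le C(1+t)^2$. Since $A_i(t)$ is at most the total route length of the jobs present initially or arriving by time $t$,
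\begin{equation}
\label{eq:second}
\E_x[A_i(t)^2]\le C(1+|x|+t)^2.
\end{equation}
The event $\{A_i(t)\ge k\}$ does not depend on $S_{i,k}$. Hence, for $K\ge0$,
\begin{equation}
\label{eq:wald}
\E_x\sum_{k\le A_i(t)}(S_{i,k}-K)^+=\E_x[A_i(t)]\;\E(S_i-K)^+.
\end{equation}
The same identity holds with $E_i$ and $\xi_{i,k}$ in place of $A_i$ and $S_{i,k}$.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fix $t=r_ns$. Let $\mathcal H$ be generated by the external input and by the ordered list of launches, completions, and routing decisions in $(0,t]$, with their epochs. This list determines which new layers are present at time $t$ and how much processing $a$ each has received.

The dynamics has consulted the requirement $S$ of such a layer only to verify that the layer was not due. These verifications say that $S>a$, or only that $S\ge a$ if the layer was covered at age $a$ before its stack's turn came. Replacing the requirements of the new layers present by any other values in these half-lines leaves the list unchanged. Given $\mathcal H$, these requirements are therefore independent, and each has its original law conditioned on its half-line.

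Let $R_1,\dots,R_J$ be the residuals of the new layers in stack $i$, from base to top, so that $J\le A_i(t)$. By \eqref{eq:kappa} and \eqref{eq:weak}, $\E[R_j\mid\mathcal H]\ge\kappa_im_i$. For $K>0$, put
\[
Z_l=\sum_{j\le l}\big(R_j\wedge K-\E[R_j\wedge K\mid\mathcal H]\big).
\]
Every block is an interval of indices, so
\[
\Delta_i(t)\le2\max_{0\le l\le J}|Z_l|+\sum_{j\le J}\E[(R_j-K)^+\mid\mathcal H].
\]
Apply Doob's inequality to the first term, conditionally on $\mathcal H$. For the second, bound each residual by the corresponding requirement and use \eqref{eq:wald}. This gives
\[
\E_{x_n}[\Delta_i(t)]\le4K\big(\E_{x_n}[A_i(t)]\big)^{1/2}+\E_{x_n}[A_i(t)]\;\E(S_i-K)^+.
\]
By \eqref{eq:second}, $\E_{x_n}[A_i(t)]=O(r_n)$. Divide by $r_n$, let $n\to\infty$, and then let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Pass to a subsequence along which the initial queue lengths, workloads, and residual interarrival times converge after division by $r_n$, and the initial phase, if any, is constant. By Lemma~\ref{lem:block} and a diagonal argument, we may also assume that $\Delta_i(r_ns)/r_n\to0$ almost surely for all $i$ and all rational $s>0$. Fix a realization on which this holds, together with the strong laws for the primitives. On $[1,\infty)$, the scaled external input then converges locally uniformly to an affine function with slope $\bm\alpha$, bounded above by $\bm\alpha t$.

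\emph{The initial layers leave.} From \eqref{eq:balance}, the bound $D_j\le r_n+A_j$, and $\spr(\bm P)<1$, we obtain
\begin{equation}
\label{eq:upper}
\limsup_n r_n^{-1}\bm A(r_nt)\le\bm\lambda t+\bm g,\qquad\bm g=(\I-\bm P^\top)^{-1}\bm P^\top\e.
\end{equation}
If stack $i$ is busy throughout $[0,r_nt]$ for infinitely many $n$, then $t\le1+m_i(\lambda_it+g_i)$. Choose an integer $t_0>\max_i(1+m_ig_i)/(1-m_i\lambda_i)$. For large $n$, each stack has been empty at some time before $r_nt_0$, and all layers present afterwards are new. The bound \eqref{eq:upper} also provides $C_0$.

\emph{Two blocks.} Fix a stack, drop its index, and consider unscaled times $r_nt_0\le s<t$. Put $W_*=\inf_{[s,t]}W$. Let $B_-$ consist of the layers present at $s$ and completed by $t$, with residuals measured at $s$. Let $B_+$ consist of the layers launched after $s$ and present at $t$, with residuals measured at $t$. These are top blocks at times $s$ and $t$, respectively, and
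\[
Q(t)-Q(s)=\#B_+-\#B_-.
\]
If $B_-$ is nonempty, let $u\in(s,t]$ be the completion time of its lowest layer. The layers beneath it are frozen on $[s,u]$, so $W(u-)=W(s)-W(B_-)$. If $B_+$ is nonempty, let $u'\in(s,t]$ be the launch time of its lowest layer. The layers beneath it are frozen on $[u',t]$, so $W(u'-)=W(t)-W(B_+)$. Both left limits are at least $W_*$. Therefore
\begin{equation}
\label{eq:blocks}
-\big(W(s)-W_*\big)-\Delta(s)\le\kappa m\big(Q(t)-Q(s)\big)\le W(t)-W_*+\Delta(t).
\end{equation}

\emph{Passage to the limit.} By \eqref{eq:upper}, any subsequence has a further subsequence along which the scaled processes $\bm A$, $\bm D$, and $\bm B$ converge at all rational times in $[t_0,\infty)$. Since $W(s)-W_*\le t-s$, the first inequality in \eqref{eq:blocks} gives, for rational $t_0\le s<t$,
\[
\bar D_i(t)-\bar D_i(s)\le\bar A_i(t)-\bar A_i(s)+\frac{t-s}{\kappa_im_i}.
\]
By \eqref{eq:balance},
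\[
\bar{\bm A}(t)-\bar{\bm A}(s)=\bm\alpha(t-s)+\bm P^\top\big(\bar{\bm D}(t)-\bar{\bm D}(s)\big).
\]
Because $(\I-\bm P^\top)^{-1}$ is nonnegative, $\bar{\bm A}$ and $\bar{\bm D}$ are Lipschitz on the rationals, as is $\bar{\bm B}$. By monotonicity, the convergence is locally uniform on $[t_0,\infty)$. By \eqref{eq:balance}, the same holds for $\bm Q$ and $\bm W$.

Taking the whole stack as a block gives $\kappa_im_i\bar Q_i\le\bar W_i$, which completes (a). Uniform convergence shows that $\bar B_i'=1$ where $\bar W_i>0$. Where $\bar W_i=0$, its derivative vanishes if it exists. This proves (b).

Finally, \eqref{eq:blocks} gives
\[
-\Big(\bar W_i(s)-\min_{[s,t]}\bar W_i\Big)\le\kappa_im_i\big(\bar Q_i(t)-\bar Q_i(s)\big)\le\bar W_i(t)-\min_{[s,t]}\bar W_i
\]
for rational $t_0\le s<t$, and by continuity for all such real times. Divide by $t-s$ and let $t\downarrow s$ at a point of differentiability. The result is $-(\bar W_i')^-\le\kappa_im_i\bar Q_i'\le(\bar W_i')^+$, which is (c).
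\end{proof}

The remaining facts used for Theorem~\ref{thm:main} are standard for other disciplines \citep{MeynDown1994,Dai1995}. We check that they hold here.

\begin{lemma}
\label{lem:routine}
Suppose that Assumption~\ref{as:input} holds, and let $\delta>1$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:linear} holds, and the variables $|X(\delta|x|)|/|x|$, for $|x|\ge1$, are uniformly integrable.
\item[(b)] The residual interarrival times at $\delta|x|$, divided by $|x|$, tend to zero in probability as $|x|\to\infty$.
\item[(c)] Under the additional input hypotheses of Theorem~\ref{thm:main}, each set $\{|x|\le R\}$ is petite.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
|X(t)|\le|x|+\sum_i\Big(E_i(t)+\sum_{k\le A_i(t)}S_{i,k}+\sum_{k\le E_i(t)}\xi_{i,k}\Big),
\]
where the last sum is absent for modulated input. Equations \eqref{eq:second} and \eqref{eq:wald} with $K=0$ give \eqref{eq:linear}. Now truncate each $S_{i,k}$ and $\xi_{i,k}$ at $K$. After scaling, the truncated expression is bounded in $L^2$ by \eqref{eq:second}. The remainder is uniformly small in $L^1$ for large $K$, by \eqref{eq:wald}. This proves (a).

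Since $\delta>1$, the residual interarrival time at $\delta|x|$ is at most $\max_{k\le E_i(\delta|x|)}\xi_{i,k}$. This is $o(|x|)$ by the strong law, which proves (b).

For (c), note that the total remaining processing of a bounded number of jobs, along their entire routes, has bounded mean when their present residuals are bounded. It is independent of the input epochs, and it decreases at rate at least one while the network is nonempty.

With modulated input, choose $T$ so large that the initial jobs, in the absence of external launches, leave by time $T$ with probability at least $\frac12$. With probability bounded below, there is no external launch in $[0,T]$ and the phase at $T$ has a prescribed value. Thus $X(T)$ equals a fixed state with probability bounded below.

With renewal input, each spread-out law has a convolution power, of order $n_i$ say, that dominates a positive multiple of Lebesgue measure on a bounded interval $I_i$ of length greater than $R+2$. Consider the event that, for every stream, $\sum_{k\le n_i}\xi_{i,k}\in I_i$ and $\xi_{i,n_i+1}\in[y_i,y_i+1]$. Here $y_i>T$ is chosen so that the last interval has positive probability. On this event, boundedly many jobs enter before $T$, all by time $R+\max_i\sup I_i$. For large $T$, the network is therefore empty at $T$ with conditional probability at least $\frac12$, given the input. The residual interarrival time at $T$ equals
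\[
u_i+\sum_{k\le n_i+1}\xi_{i,k}-T,
\]
where $u_i\le R$ is its initial value. On the event considered, its law dominates a positive multiple of Lebesgue measure on an interval, and neither the multiple nor the interval depends on $u_i$. Independence of the streams gives the required minorization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
All events occur at integer times. At each such time, completions at stacks $1$ and $2$ precede every launch into those stacks.

\emph{Part (i).} A new layer of stack $1$ or $2$ is covered only at an integer age at which it is known not to be due. Given the history, its residual is therefore geometric on $\{1,2,\dots\}$, with mean $1/r$. The proof of Lemma~\ref{lem:block} then applies to these two stacks with $\kappa_i$ replaced by $1$, since the top layer changes $\Delta_i$ by at most $1/r$. The proofs of Proposition~\ref{prop:fluid} and Theorem~\ref{thm:main} use the definition of $\kappa_i$ only through that lemma. They apply with gains $(1,1,b,b)$, for which the spectral radius is $\sqrt{qb}<1$.

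\emph{Part (ii): the queue-length chain.} Just after an integer time, and given the history, the residuals are independent and have the following laws. In stacks $1$ and $2$, they are geometric on $\{1,2,\dots\}$ with parameter $r$. In stacks $3$ and $4$, they are geometric with parameter $\mu$, on $\{1,2,\dots\}$ for the top layer and on $\{0,1,\dots\}$ for the others.

This follows by induction. After one more slot, every top residual is geometric on $\{0,1,\dots\}$. Stack $j\in\{1,2\}$, if nonempty, completes exactly one layer with probability $r$, and otherwise completes none. If it completes one, stack $j+2$ is covered by a fresh layer before its turn and completes nothing. If not, stack $j+2$ completes layers until it meets a positive residual or becomes empty. In each case the stated laws are restored.

For $j=1,2$, write $z_j=Q_j$ and $y_j=Q_{j+2}$. These four numbers form a Markov chain. Put
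\[
s_j=r\1_{\{z_j>0\}},\qquad\ell_j=(1-s_j)\,b\,\mu^{y_j}\ge0,\qquad\ell=\ell_1+\ell_2.
\]
The mean number of completions at stack $j+2$ in one step is
\[
(1-s_j)\sum_{k=1}^{y_j}\mu^k=b(1-s_j)-\ell_j.
\]
Let $\mathcal G$ denote the expected one-step increment. Using $b=(1+b)\mu$, and writing $j'=3-j$,
\begin{equation}
\label{eq:drifts}
\mathcal Gy_j=(1+b)(s_j-\mu)+\ell_j,\qquad
\mathcal Gz_j=\alpha+qb(1-s_{j'})-q\ell_{j'}-s_j.
\end{equation}

\emph{Part (ii): a function with positive drift.} Put $y=y_1+y_2$ and
\[
F=\frac{(1+qb)\,y+(1+b)(z_1+z_2)}{1-q}.
\]
In \eqref{eq:drifts} the terms in $s_j$ cancel for this combination, leaving
\begin{equation}
\label{eq:F}
\mathcal GF=\ell-2(1+b)(\mu-\lambda).
\end{equation}
The same equations give $\mathcal G(z_1-z_2)=(qb-1)(s_1-s_2)+q(\ell_1-\ell_2)$. It follows that
\begin{equation}
\label{eq:abs}
\mathcal G|z_1-z_2|+q\ell\ \ge\
\begin{cases}
(qb-1)r,&\text{if exactly one of }z_1,z_2\text{ is positive},\\
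0,&\text{if both are positive},\\
2\alpha(1-\alpha),&\text{if both are zero}.
\end{cases}
\end{equation}
The first two cases use convexity of the absolute value. In the third, the difference $\zeta$ of the two external launch indicators is symmetric and independent of the routed launches, so $\E|\zeta+x|\ge\E|\zeta|=2\alpha(1-\alpha)$ for every $x$.

By \eqref{eq:drifts}, $\mathcal Gy\ge-2b$ in every state, and $\mathcal Gy\ge2(1+b)(r-\mu)$ when $z_1$ and $z_2$ are both positive. For $\varepsilon>0$, define
\[
U=|z_1-z_2|+\varepsilon y+qF.
\]
Combining these bounds with \eqref{eq:F} and \eqref{eq:abs} gives, in every state,
\begin{align*}
\mathcal GU\ge{}&\min\big\{(qb-1)r-2b\varepsilon,\ \ 2\varepsilon(1+b)(r-\mu),\ \ 2\alpha(1-\alpha)-2b\varepsilon\big\}\\
&-2q(1+b)(\mu-\lambda).
\end{align*}
For $\lambda\in[\mu/2,\mu)$, the number $\alpha=(1-q)\lambda$ stays away from $0$ and $1$. Since $qb>1$, we can choose $\varepsilon$ so that the minimum is at least some $2\eta>0$ for all such $\lambda$. Then $\mathcal GU\ge\eta$ in every state once $\lambda$ is close enough to $\mu$.

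The increments of $U$ have uniformly bounded conditional second moments. By the strong law for martingales, $\liminf_nU(n)/n\ge\eta$ almost surely. Since $U\le C\sum_iQ_i$, the number of layers grows at least linearly. A stable network returns to a bounded set at arbitrarily large times, so this network is not stable.
\end{proof}

\end{document}
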